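# The Cutting Objective Method with Short Steps Converges to a Vertex from Almost Every Start

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ye's cutting objective method is the variant of Karmarkar's algorithm that uses the current objective value in place of the optimal one. We ask which solution it selects when there are many. The linear program is assumed to have a positive feasible point, an optimal solution and a nonconstant objective. It may be degenerate, and its optimal face may be unbounded. Let the step be a fixed fraction, at most 2/3, of either the inscribed radius or the distance to the boundary. Then from almost every starting point the iterates converge to an optimal **vertex**, while the dual estimates converge to the analytic center of the dual optimal face. For sufficiently small steps the limit minimizes $\sum_j x_j/w_j$ over the optimal face, where $w$ is the starting point. We also show that, with step fractions bounded away from zero and at most 2/3, the "flipping" technique for upper bounds converges to an optimum under the cutting objective. It can cycle when the true optimal value is used instead.

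Keywords: Linear Programming, Karmarkar's Algorithm, Cutting Objective Method, Vertex Solutions, Degeneracy

## Section 0: Introduction

Karmarkar's algorithm [5] requires the optimal objective value as input. Lustig's implementation [7] avoids this requirement by means of Ye's cutting objective method. Lustig argues that the methods with a known optimal value head for the center of a face of multiple optima. He does not ask whether the cutting objective behaves in the same way. That is the question studied here.

The usual answer for an interior method is that it approaches the relative interior of the optimal face. Güler and Ye [4] proved this for a broad class of algorithms. Tsuchiya and Muramatsu [14] proved it for affine scaling with step fractions up to 2/3. A vertex must then be obtained by other means, such as a crossover procedure [3, 9] or a perturbation of the objective [10]. Rothberg [13] treats the same difficulty for a first-order method.

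The cutting objective method does the opposite: the center of the optimal face repels it. With short steps, and from almost every start, it converges to a vertex with no perturbation and no pivoting. I know of no earlier result of this kind for an interior method. Lustig reports a convergence proof in Ye's dissertation, then in progress. I have not seen that proof, and Lustig's account does not say which optimum is reached. The analysis below also settles, for short steps, two points left open in [7]: convergence of the dual estimates under degeneracy, and convergence of the flipping technique.

Several tools are borrowed. Lemma 1 is due to Dikin [2]; its second inequality is used in [11]. The potential estimate in Lemma 4 is that of Tsuchiya and Muramatsu. Identity (8) is a discrete form of the description of trajectories by Adler and Monteiro [1]. The plan of Section 4, a local instability combined with a nonsingular iteration map, is familiar from results on the avoidance of saddle points [6]. The new ingredients are the separation of the variables into three scales (Lemma 3) and the repulsion from centers.

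Section 1 states the method. Section 2 identifies its limit, and Section 3 proves optimality and dual convergence. Section 4 shows that the limit is almost always a vertex, and Section 5 determines the limit for small steps. Section 6 treats upper bounds. Section 7 lists what remains open.

## Section 1: The Cutting Objective Method (COM)

We are given the linear program

$$\text{(LP)}\qquad \min\ c\cdot x\quad\text{s.t.}\quad Ax=b,\ \ x\ge 0,$$

where $A\in\mathbf R^{m\times n}$ has rank $m$. Throughout, (LP) has a feasible point $w>0$ and a finite optimal value $z^*$, and $c\cdot x$ is not constant on the feasible region.

Let $N=n+1$, and give the homogenizing variable the index 0. We identify $x$ with $(1,x)$, set $c_0=0$, and define

$$L=\{X\in\mathbf R^N : A(X_1,\dots,X_n)^T=bX_0\}.$$

Products and quotients of vectors are taken componentwise. The vector of ones is $e$, the unit vector with index 0 is $e_0$, and $\mathbf 1_J$ is the indicator vector of $J$. Let $\Pi_X$ be the orthogonal projector onto $L/X=\{h/X:h\in L\}$. This subspace contains $e$.

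The **COM** algorithm starts from $X=(1,w)$ and repeats the following:

**begin**

$\qquad\tau\leftarrow X_0;\quad x\leftarrow X/\tau;\quad z\leftarrow c\cdot x$

$\qquad d\leftarrow\Pi_X\big(X(c-ze_0)\big);\quad \hat c\leftarrow d/\|d\|$

$\qquad X\leftarrow X(e-\beta\hat c)$, where $\beta=\alpha\sqrt{N/n}$

**end**

This is the algorithm of [7] with $c_r=[c,-c^Tx]$, and $d/\tau$ is the projected gradient $c_p$ used there. The convexity row can be omitted because $X(c-ze_0)$ is already orthogonal to $e$. We do not rescale $X$ between iterations; this has no effect on $x$.

The iteration index $k$ is usually suppressed, and a superscript $+$ marks the next iterate. The *dual estimate* is $\sigma=(d_j/X_j)_{j\ge1}$. It equals $c-A^T\pi$, where $\pi$ is the least-squares multiplier of [7]. Since the objective is not constant, $d\neq0$, and

$$z^+=z-\beta\|d\|/\tau^+<z. \tag{1}$$

The fraction of the distance to the boundary covered by step $k$ is $\rho_k=\beta\max_j\hat c_j$. The steps are *admissible* if

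$$0<\rho_{\min}\le\rho_k\le\rho_{\max}<1\quad\text{for all }k,$$

and *short* if, in addition, $\rho_{\max}\le2/3$. Two rules appear in [7]:

- **(F)** a fixed $\alpha\in(0,1)$;
- **(R)** the ratio test, with $\rho_k=\rho\in(0,1)$ fixed.

Since $\hat c$ is a unit vector with sum zero, $1/\sqrt{nN}\le\max_j\hat c_j\le\sqrt{n/N}$. Thus (F) gives $\alpha/n\le\rho_k\le\alpha$. For all admissible steps,

$$\rho_{\min}\le\beta\le N,\qquad X_j^+/X_j\ge1-\rho_{\max},\qquad \sum_j X_j^+/X_j=N. \tag{2}$$

The *analytic center* of a bounded face maximizes $\sum\ln x_j$ over that face, the sum being over the variables not identically zero on it. A vertex is its own center.

## Section 2: The limit of the iterates

In this section the steps are admissible. The letter $C$ denotes positive constants independent of $k$. We write $f\asymp f'$ if $f/f'$ is bounded above and away from zero.

**Lemma 1** For each $f\in\mathbf R^N$ there is a $C$ such that, for all $X>0$, the vector $q=\Pi_X(Xf)$ satisfies $|q_j|\le CX_j$ and $X_j|q_j|\le C\|q\|^2$.

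**Proof** Let $h$ minimize $\|Dh\|$ over an affine space $H$, where $D$ is a positive diagonal matrix. No nonzero direction $r$ of $H$ conforms in sign to $h$, since that would give $(D^2h)\cdot r>0$. So the points of $H$ conforming to $h$ form a bounded polyhedron. There are finitely many sign patterns, and hence $h$ is bounded independently of $D$.

Now $q/X$ minimizes $\|Xh\|$ over $f+L^\perp$. If $q\ne0$, then $Xq/\|q\|^2$ minimizes $\|h/X\|$ over $\{h\in L:f\cdot h=1\}$. These two facts give the two bounds. ●

By (1), $z$ decreases to a limit $\bar z\ge z^*$. Define

$$\bar c=c-\bar ze_0,\qquad g=z-\bar z,\qquad G=\bar c\cdot X=\tau g,$$

$$a=\Pi_X(X\bar c)/G,\qquad v=\Pi_Xe_0,\qquad\gamma=\beta/\|a-v\|.$$

Then $d=G(a-v)$, and for all $h\in L$,

$$a\cdot(h/X)=\bar c\cdot h/G,\qquad v\cdot(h/X)=h_0/\tau. \tag{3}$$

In particular, $e\cdot a=e\cdot v=1$, $\ v_0=\|v\|^2\le1$ and $a\cdot v=a_0$. The iteration becomes

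$$X^+=X\big(e+\gamma(v-a)\big),\qquad \frac{G^+}{G}=1-\gamma(\|a\|^2-a_0),\qquad\frac{\tau^+}{\tau}=1+\gamma(\|v\|^2-a_0). \tag{4}$$

Lemma 1, applied to $\bar c$ and to $e_0$, gives

$$|a_j|\le C\min\Big\{\frac{X_j}{G},\ \|a\|^2\frac{G}{X_j}\Big\},\qquad |v_j|\le C\min\Big\{\frac{X_j}{\tau},\ \frac{\tau}{X_j}\Big\}. \tag{5}$$

**Lemma 2** The vectors $a$ are bounded. There is a $\kappa<1$ such that, for all large $k$, we have $\gamma\asymp1$, $\ G^+\le\kappa G$ and $\tau^+\ge\tau/\kappa$.

**Proof** Let $\nu=\|a-v\|$. Since $G^+>0$,

$$1>\gamma\,a\cdot(a-v)\ge\gamma(\nu^2-\nu)=\beta(\nu-1).$$

So $\nu$ and $a$ are bounded, and (5) gives $|a_0|\le Cg\to0$. Both $\|a\|^2$ and $\|v\|^2$ are at least $1/N$, because $a$ and $v$ have sum one. Hence $\|a\|^2-a_0$ and $\|v\|^2-a_0$ are eventually at least $1/(2N)$. Their sum is $\nu^2$, so $\gamma\asymp1$. The rest follows from (4). ●

The scales $\tau$ and $G$ therefore separate geometrically, and $\varepsilon=G+1/\tau$ is summable over $k$. By (5), a variable moves appreciably only when it is comparable with one of these scales.

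**Lemma 3** There is a partition $\{0,\dots,n\}=B\cup M\cup Z$, with $0\in B$ and $Z\ne\emptyset$, such that

$$X_j\asymp\tau\ \ (j\in B),\qquad X_j\to X_j^\infty\in(0,\infty)\ \ (j\in M),\qquad X_j\asymp G\ \ (j\in Z).$$

Moreover,

$$a_j=O(\varepsilon)\ \ (j\notin Z),\qquad v_j=O(\varepsilon)\ \ (j\notin B). \tag{6}$$

**Proof** Consider only those $k$ for which Lemma 2 applies and $G\le\tau$. Let $\mu_j=X_j/\tau+G/X_j$. By (4) and (5), $|X_j^+/X_j-1|\le C\mu_j$. Choose $\mu^*\in(0,1)$ with $C\mu^*\le1-\sqrt\kappa$. There are two cases.

Case 1: $\mu_j\le\mu^*$ at some iteration. Then

$$\mu_j^+\le\frac{\kappa\mu_j}{1-C\mu_j}\le\sqrt\kappa\,\mu_j,$$

and the same holds at every later iteration. So $\mu_j$ is summable, and $X_j$ has a finite positive limit. Put $j$ in $M$.

Case 2: At every iteration, either $X_j\ge\mu^*\tau/2$ or $X_j\le2G/\mu^*$. We have $\tau\to\infty$, $G\to0$ and $X_j^+\ge(1-\rho_{\max})X_j$. So for large $k$ the first alternative cannot be followed by the second, and one of them holds from some point on. Put $j$ in $B$ or $Z$ accordingly.

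For $j\in B$, (5) gives $X_j^+-X_j\le C(\tau+G)$. Summing, and using the geometric growth of $\tau$, gives $X_j\le C\tau$.

For $j\in Z$, (5) gives $X_j^+/X_j\ge1-CX_j/G$. So $X_j/G$ increases whenever it is below a fixed threshold. It is never multiplied by less than $1-\rho_{\max}$, and hence it is bounded away from zero.

Finally, (6) follows from (5), and $Z\neq\emptyset$ because $e\cdot a=1$. ●

Define two faces of the feasible region:

$$F=\{x\text{ feasible}:x_Z=0\},\qquad F'=\{x\in F:x_M=0\}.$$

**Theorem 1** Suppose the steps are admissible.

(a) The objective equals $\bar z$ on $F$, and $F$ contains a point that is positive on $B\cup M$.

(b) The face $F'$ is bounded, and $x^k$ converges to its analytic center $\bar x$. Also $v\to\mathbf 1_B/|B|$.

(c) The face $F'$ is the set of minimizers over $F$ of a linear function $\tilde c\cdot x$, where $\tilde c_j\ge1/w_j$ for $j\notin Z\cup\{0\}$.

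**Proof** (a) If $h\in L$ and $h_Z=0$, then (3) gives $\bar c\cdot h=G\,a\cdot(h/X)\to0$. So $\bar c\cdot h=0$. Next, subtract from $X$ a vector of $L$ that agrees with $X$ on $Z$ and has norm $O(\|X_Z\|)=O(G)$. For large $k$ the difference is positive on $B\cup M$.

(b) The quantity $\varphi=\sum_{j\in B}\ln(\tau/X_j)$ is bounded. By (4), (6) and the concavity of the logarithm,

$$\varphi^+-\varphi\ \ge\ |B|\ln\big(1+\gamma\|v_B\|^2\big)-|B|\ln\big(1+\gamma/|B|\big)-C\varepsilon .$$

Also $\|v_B\|^2=1/|B|+\|v_B-e/|B|\,\|^2+O(\varepsilon)$. Hence

$$\varphi^+-\varphi\ \ge\ C^{-1}\big\|v_B-e/|B|\,\big\|^2-C\varepsilon. \tag{7}$$

Summing (7) shows that $v_B\to e/|B|$.

The sequence $x^k$ is bounded, and any accumulation point $\bar x$ has support $B$. By (3),

$$\sum_{j\in B}h_j/\bar x_j=0\quad\text{for every }h\in L\text{ supported in }B\setminus\{0\}.$$

So $F'$ has no recession direction, and $\bar x$ is its analytic center. This determines $\bar x$ uniquely.

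(c) Let $S=1/X$ and

$$E=\frac{\beta^2\hat c^2}{X(e-\beta\hat c)}\ \ge0 .$$

Then $S^+=S+\beta\hat c/X+E$. For every feasible $y$ it follows that

$$S^+\cdot y=S\cdot y+\frac{\beta\,(c\cdot y-z)}{\|d\|}+E\cdot y. \tag{8}$$

The series $\sum_kE_j^k$ converges for $j\in B$ because $1/X_j=O(\varepsilon)$. It converges for $j\in M$ because $\hat c_j=O(\varepsilon)$. Set $\tilde c_j=1/w_j+\sum_kE^k_j$ for $j\notin Z\cup\{0\}$, and $\tilde c_j=0$ otherwise.

The middle term of (8) is the same for all $y\in F$. Summing (8) over $k$ therefore gives, for $y\in F$,

$$\tilde c\cdot(y-\bar x)=\lim_k S^k\cdot(y-\bar x)=\sum_{j\in M}y_j/X_j^\infty .$$

The right side is nonnegative and vanishes exactly on $F'$. ●

Inequality (7) expresses the repulsion: up to summable errors, the method climbs the logarithmic barrier of the face it approaches.

As an example, minimize $x_3$ subject to $x_1+x_2=2$, $x\ge0$. With the true optimal value, the projective method never changes $x_1$ or $x_2$. Under **COM**, we have $a_j=0$ and $v_j=2x_j/(4+x_1^2+x_2^2)$ for $j=1,2$. If $w_1>w_2$, the ratio $x_1/x_2$ therefore increases at every step. By Theorem 1, the limit is the vertex $(2,0,0)$ for any admissible steps.

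## Section 3: Optimality and the dual estimates

**Lemma 4** If the steps are short, then $a\to\mathbf 1_Z/|Z|$.

**Proof** Add a multiple of $e$ to $a_Z$ to obtain a vector $q$ with sum one. By (6), $q=a_Z+O(\varepsilon)$. The potential $\psi=\sum_{j\in Z}\ln(G/X_j)$ is bounded. The ratios $X_j^+/X_j$ are bounded away from zero by (2), and so is $G^+/G$ by Lemma 3. Hence (4) gives $\psi^+-\psi=\Delta+O(\varepsilon)$, where

$$\Delta=|Z|\ln(1-\gamma\|q\|^2)-\sum_{j\in Z}\ln(1-\gamma q_j).$$

Put

$$\eta=q-\frac{e}{|Z|},\qquad\theta=\frac{\gamma}{|Z|},\qquad \rho'=\gamma\max_jq_j,\qquad\xi=\frac{\gamma\eta}{1-\theta}.$$

Then $\theta\le\rho'\le2/3+O(\varepsilon)$. We use $\ln(1-t)\le-t$, together with

$$-\ln(1-\xi_j)\le\xi_j+\frac{\xi_j^2}{2(1-\max_i\xi_i)},\qquad 1-\max_i\xi_i=\frac{1-\rho'}{1-\theta}.$$

These give

$$\Delta=|Z|\ln\Big(1-\frac{(1-\theta)\|\xi\|^2}{\gamma}\Big)-\sum_j\ln(1-\xi_j)\ \le\ -(1-\theta)\|\xi\|^2\Big(\frac1\theta-\frac1{2(1-\rho')}\Big).$$

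The bound on $\rho'$ implies $1/(2(1-\rho'))\le1/\rho'+O(\varepsilon)$. Also

$$\frac1\theta-\frac1{\rho'}\ge\rho'-\theta=\gamma\max_j\eta_j\ge\frac{\gamma\|\eta\|}{|Z|}.$$

Thus $\psi^+-\psi\le-C^{-1}\|\eta\|^3+C\varepsilon$. Summing shows that $\eta\to0$. ●

**Theorem 2** Suppose either that the steps are short, or that they are admissible and the columns of $A$ in the support of $\bar x$ span $\mathbf R^m$. Then $F$ is the optimal face, so $\bar x$ is optimal. The dual estimates converge to the analytic center $\bar\sigma$ of the dual optimal face, expressed in reduced costs.

**Proof** We have $\sigma_j=G(a_j-v_j)/X_j$, which tends to zero for $j\notin Z$.

Case 1: The steps are short. For $j\in Z$,

$$\sigma_j=\frac{G}{X_j}\Big(\frac1{|Z|}+o(1)\Big)\asymp1.$$

So any accumulation point $\bar\sigma$ is dual feasible and has support $Z$. By complementary slackness, $\bar\sigma$ is dual optimal and $F$ is the optimal face. By Theorem 1(a), the dual optimal face consists of the dual feasible vectors supported in $Z$.

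Let $r$ be a vector in the range of $A^T$ that is supported in $Z$. Then $r\cdot x^k=r\cdot\bar x=0$. Dividing by $g$ and passing to the limit gives $\sum_{j\in Z}r_j/\bar\sigma_j=0$. This characterizes the analytic center.

Case 2: The columns span $\mathbf R^m$. Since $\sigma_j\to0$ on the support of $\bar x$, the vector $\pi$ converges. So $\sigma\to\bar\sigma$ for some $\bar\sigma$ that vanishes outside $Z$.

For $j\in Z$ we have $X_j^+/X_j=1-\gamma\sigma_jX_j/G$. If $\bar\sigma_j\le0$, then $\liminf X_j^+/X_j\ge1$, which contradicts the geometric decay of $X_j$. So $\bar\sigma_Z>0$, and $F$ is the optimal face. The spanning condition makes the dual optimum unique. ●

Under (F) or (R) with short steps, $\gamma$ converges to

$$\bar\gamma=\beta\big(1/|B|+1/|Z|\big)^{-1/2}\quad\text{or}\quad\bar\gamma=\rho|Z|,$$

respectively. In both cases $\bar\gamma/|Z|=\lim\rho_k\le2/3$. By (4), the ratio $x_j^+/x_j$ tends to

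$$1\ \ (j\in B),\qquad\frac1{1+\bar\gamma/|B|}\ \ (j\in M),\qquad\frac{1-\bar\gamma/|Z|}{1+\bar\gamma/|B|}\ \ (j\in Z).$$

These three distinct limits reveal both the support of $\bar x$ and the whole optimal face.

## Section 4: Convergence to a vertex

We need coordinates in which the iteration extends analytically to the boundary. Suppose $L=U_1\oplus\dots\oplus U_r$, and let $J_1,\dots,J_r$ partition the indices. Assume that $U_i$ vanishes on $J_l$ for $l>i$, and that restriction to $J_i$ is injective on $U_i$. Given nonzero linear functionals $\ell_i$ on $U_i$, write points of $L$, up to a scalar factor, as

$$X=y_1+s_1y_2+s_1s_2y_3+\cdots,\qquad y_i\in U_i,\quad\ell_i(y_i)=1.$$

We call $p=(y,s)$ the *layered coordinates* of $X$. For $h=\sum h_i$ with $h_i\in U_i$, define

$$h[s]=h_1+s_1h_2+s_1s_2h_3+\cdots,\qquad R(p)h=h[s]/X.$$

On $J_i$ the factor $s_1\cdots s_{i-1}$ cancels from this quotient. Hence $R$ is analytic near any point at which $s=0$ and each $y_i$ has no zero entry on $J_i$. At such a point $R$ is injective and block diagonal, with blocks $h_i\mapsto(h_i/y_i)_{J_i}$.

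When all $s_i\ne0$, the range of $R$ is $L/X$. So $\Pi_X(Xf)$ is obtained by applying $R(R^TR)^{-1}$ to the functional $h\mapsto f\cdot h[s]$. A step $X^+=X(e+R\zeta)$, with $\zeta=\sum\zeta_i\in L$, takes the form

$$y_i^+=\frac{y_i+\zeta_i}{n_i},\qquad s_i^+=s_i\,\frac{n_{i+1}}{n_i},\qquad n_i=1+\ell_i(\zeta_i). \tag{9}$$

Null sets below refer to Lebesgue measure on $\{x:Ax=b\}$.

**Lemma 5** Under (F) or (R), the preimage of a null set under the map $x\mapsto x^+$ is null.

**Proof** The formula for $d$ is rational in $X$. Under (R), each step uses one of the rational maps

$$T_j:X\mapsto X(e-\rho\,d/d_j),$$

where $d_j\neq0$ at some positive point. Under (F), we consider both maps $T_\pm:X\mapsto X(e\mp\beta d/\|d\|)$. Regard all these as maps of $x$. The Jacobian of $T_j$ is a rational function. So is the product of the Jacobians of $T_+$ and $T_-$, since it is unchanged when the sign of $\|d\|$ is reversed.

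It suffices to show that these rational functions are not identically zero, for then the maps are local diffeomorphisms outside a null set. We may evaluate them at infeasible points.

Let $\omega(X,h)=X_0\,(c\cdot h)-h_0\,(c\cdot X)$. This is an alternating form, and $\tau d\cdot(h/X)=\omega(X,h)$ for $h\in L$. Fix an index $j$ and a point $X>0$ with $d_j\ne0$.

Every vector in a subspace is a sum of vectors of minimal support in that subspace which conform to it in sign [12]. Apply this to $Xd\in L$. One summand $y_1$ has a nonzero $j$th entry, and conformity gives $\omega(X,y_1)>0$. Let $J_1$ be the support of $y_1$.

The vectors of $L$ supported in $J_1$ are the multiples of $y_1$. So the nonzero functional $\omega(y_1,\cdot)$ depends only on the entries outside $J_1$. We can therefore choose $y_2\in L$, with $\omega(y_1,y_2)\neq0$, whose restriction to those entries has minimal nonempty support $J_2$. Continue to choose $y_i$ whose restriction to the remaining entries has minimal nonempty support $J_i$. This produces a basis $y_1,\dots,y_r$ of $L$, and hence layered coordinates with one-dimensional layers $U_i$. The only free coordinates are $s_1,\dots,s_{r-1}$.

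In these coordinates the functional $h\mapsto\omega(X,h[s])/s_1$ is analytic in $s$. At $s=0$ its values on the basis are $\omega(y_1,y_2)\,(-1,1,0,\dots,0)$. Also $Ry_i=\mathbf 1_{J_i}$ at $s=0$. Thus $\tau d/s_1=R\zeta$ with $\zeta$ analytic, and at $s=0$ this vector is a nonzero multiple of

$$\mathbf 1_{J_1}/|J_1|-\mathbf 1_{J_2}/|J_2|.$$

For $T_j$, the numbers $n_i$ in (9) at $s=0$ are therefore $1-\rho,\ 1+\rho|J_1|/|J_2|,\ 1,\dots,1$. For $T_\pm$ they lie in $[1-\alpha,1+\alpha]$. By (9), each map has a nonzero Jacobian for all small $s$. Where all $s_i\ne0$, the change of coordinates between $s$ and $x$ is a local diffeomorphism, and the claim follows. ●

**Theorem 3** Use rule (F) with $\alpha\le2/3$ or rule (R) with $\rho\le2/3$. For almost every feasible $w>0$, the iterates of **COM** converge to an optimal vertex.

**Proof** By Theorem 2, $\bar z=z^*$ for every $w$. There are finitely many partitions $(B,M,Z)$. Fix one for which $\dim F'\ge1$. We must show that the starting points producing it form a null set.

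*Coordinates.* Let $U_1$ consist of the vectors of $L$ supported in $B$. Let $U_2$ be a complement of $U_1$ in $\{h\in L:h_Z=0\}$, and let $U_3$ be a complement of $U_1\oplus U_2$ in $L$. Choose both complements within $\{h_0=0\}$. Take $(J_1,J_2,J_3)=(B,M,Z)$ and

$$\ell_1(h)=h_0,\qquad\ell_2(h)=\sum_{j\in M}h_j,\qquad\ell_3(h)=\bar c\cdot h.$$

If $M$ is empty, omit the middle layer throughout.

Since $\bar c$ vanishes on $U_1\oplus U_2$, we have $g=s_1s_2$. The vectors $v$ and $a$ are obtained by applying $R(R^TR)^{-1}$ to the fixed functionals $h\mapsto\ell_1(h_1)$ and $h\mapsto\ell_3(h_3)$. So they are analytic in $p$. By (9), the iteration has the form

$$p^+=\Phi(p,\gamma(p)),$$

where $\Phi$ is analytic and $\gamma(p)$ equals $\beta/\|a-v\|$ or $\rho/\max_j(a_j-v_j)$.

Consider an orbit with the given partition. On $Z$ we have $y_3=X/G\to1/(|Z|\bar\sigma)$. On $M$ we have $\tau s_1y_2=X+O(G)\to X^\infty$. It follows that $p$ converges to a point $\bar p=(\bar y,0)$, with $\bar y_1=\bar x$ and each $\bar y_i$ positive on $J_i$.

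At $\bar p$ we have $v=\mathbf 1_B/|B|$ and $a=\mathbf 1_Z/|Z|$. Hence $\gamma(\cdot)$ is Lipschitz near $\bar p$, and $\Phi(\bar p,\gamma)=\bar p$ for all $\gamma$ near $\bar\gamma$. In particular, $\partial_\gamma\Phi=O(\|p-\bar p\|)$. Let $\Lambda=\partial_p\Phi(\bar p,\bar\gamma)$. Then the iteration differs from the affine map $p\mapsto\bar p+\Lambda(p-\bar p)$ by a function whose Lipschitz constant is arbitrarily small on a small enough neighborhood of $\bar p$.

*Eigenvalues.* By (9), $\Lambda$ is block triangular. The variables $s_i$ contribute the eigenvalues $n_{i+1}/n_i$, where

$$(n_1,n_2,n_3)=(1+\bar\gamma/|B|,\ 1,\ 1-\bar\gamma/|Z|).$$

These eigenvalues lie in $(0,1)$. When $s=0$ and $\gamma=\bar\gamma$, the layers decouple and $y_2$ is fixed.

Now let $i=1$ or $3$, and restrict all vectors to $J=J_i$. The values of $v$ and $a$ at $\bar p$ show that

$$\ell_i(h)=\frac1{|J|}\sum_{j\in J}h_j/\bar y_{ij}\qquad(h\in U_i).$$

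Write $y_i=\bar y_i(e+\delta)$, so that $e\cdot\delta=0$. The block of $v$ or $a$ on $J$ is the projection of $(e+\delta)/|J|$ onto $U_i/y_i$. This subspace contains $e$ and $\delta/(e+\delta)$, so the projection is $(e+\delta)/|J|+O(\|\delta\|^2)$. Substituting in (4) and normalizing gives

$$\delta^+=\frac{1+2\theta}{1+\theta}\,\delta+O(\|\delta\|^2),\qquad\theta=\begin{cases}\ \ \bar\gamma/|B| & (i=1),\\ -\bar\gamma/|Z| & (i=3).\end{cases}$$

For $i=3$ we have $-2/3\le\theta<0$, so the multiplier lies in $[-1,1)$. For $i=1$ it is a number $\lambda>1$, of multiplicity $\dim F'\ge1$.

*Measure.* Let $V^u$ be the eigenspace of $\lambda$, and let $V^c$ be the complementary invariant subspace. Choose norms in which $\Lambda$ has norm at most $\lambda'$ on $V^c$, where $1<\lambda'<\lambda$.

Take two points in a small closed ball about $\bar p$, and suppose their difference has a $V^u$-component at least as large as its $V^c$-component. By the Lipschitz estimate, the same is true of their images, and the $V^u$-component grows by a fixed factor greater than one. Two distinct orbits that remain in the ball therefore cannot start on the same translate of $V^u$. The set of points whose orbits remain in the ball is closed, so by Fubini's theorem it is null.

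The interiors of countably many such balls cover all the possible limits $\bar p$. Hence every orbit with the given partition eventually enters one fixed null set. By Lemma 5, the starting points of these orbits form a null set. ●

## Section 5: The choice of the optimal solution

Theorem 1(c) says that **COM** breaks ties with a secondary objective $\tilde c$. For small steps this objective can be identified.

**Theorem 4** Given (LP) and $w$, there is a $t_0>0$ with the following property. Under (F) with $\alpha\le t_0$, or (R) with $\rho\le t_0$, the limit $\bar x$ minimizes $\sum_jx_j/w_j$ over the optimal face.

**Proof** Let $t\le2/3$ denote $\alpha$ or $\rho$, so that $t\le\beta\le Nt$. By Theorem 2, $\bar z$, $F$ and $Z$ do not depend on $t$. In this proof the constants are also independent of $t$.

We show that $\sum_kE_j^k=O(t)$ for $j\notin Z$. This suffices. Indeed, $F'$ is the convex hull of the vertices of $F$ that minimize $\tilde c\cdot x$, and for small $t$ each of these vertices also minimizes $\sum_j x_j/w_j$.

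On $L$, the functional $\bar c$ agrees with the nonnegative vector $(0,\bar\sigma)$. So $a$ is the projection of a probability vector, and $\|a\|\le1$. By (5), there is a $g_*>0$ such that $|a_0|\le1/(2N)$ whenever $g\le g_*$. For such $g$, the argument of Lemma 2 gives

$$\|a-v\|\asymp1,\qquad G^+\le(1-t/C)\,G,\qquad\tau^+\ge(1+t/C)\,\tau. \tag{10}$$

Also $E\le3\beta^2S$. So for every feasible $y$ with $c\cdot y\le z$, identity (8) gives

$$S^+\cdot y\le(1+Ct^2)\,S\cdot y. \tag{11}$$

Let $k_1$ be the first iteration at which $g\le g_*$. Apply (11) to a fixed feasible $y>0$ with $c\cdot y\le z^*+g_*$. For $k\le\min(k_1,t^{-2})$, this shows that all $X_j\ge1/C$. By (2) and the arithmetic-geometric mean inequality, $\prod_jX_j$ never increases. So all $X_j\le C$ as well.

On this compact set $\|d\|$ is bounded away from zero. By (1), each step then reduces $z$ by at least $t/C$. For small $t$ we conclude that $k_1\le C/t$, and these iterations contribute $O(t)$ to $\sum_kE^k_j$.

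Next apply (11) to a fixed $y\in F$ that is positive outside $Z$. For $j\notin Z$, this gives $S_j\le C(1+Ct^2)^i$ at iteration $k_1+i$. Since $|a_j|\le1$ and $|v_j|\le1$, the bounds (5) and (10) yield

$$E_j\le Ct^2S_j\,(|a_j|+|v_j|)\le Ct^2\,(GS_j^2+1/\tau).$$

For small $t$ the last expression is at most $Ct^2(1-t/C)^i$. Its sum over $i$ is $O(t)$. ●

## Section 6: Upper bounds

Suppose the constraints $x\le u$ are added, with some $u_j$ possibly infinite, and let $0<w<u$. We still assume that an optimum exists and that the objective is not constant.

In the flipping technique, which [7] attributes to Karmarkar, each variable with $x_j>u_j/2$ is replaced by $u_j-x_j$. The direction is then computed without regard to the far bounds, which enter only in the ratio test. Accordingly, $\rho_k$ now denotes the fraction taken of the largest $\beta$ that keeps $\tau$ and all homogenized slacks, near and far, nonnegative.

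In the flipped variables, the relative decrease of a far slack per unit of $\beta$ is

$$\hat c_0+\frac{x_j}{u_j-x_j}(\hat c_0-\hat c_j)\le\sqrt5 .$$

Hence $\beta\ge\rho_k/\sqrt5$. In particular, $\alpha=1/4$ gives short steps when $n\ge3$.

**Theorem 5** With flipping and short steps, the iterates of **COM** converge to an optimal solution.

**Proof** Let $X_j=\tau\min(x_j,u_j-x_j)$ for $j\ge1$. Each pattern of flips has its own $L$ and $\bar c$. There are finitely many patterns, so (5) holds with a single constant. The formulas for $G^+$ and $\tau^+$ are unchanged, and Lemma 2 follows as before.

Let $Y=X(e+\gamma(v-a))$ be the new vector before any further flips. The ratio test gives

$$(1-\rho_{\max})X_j\le X_j^+\le Y_j,$$

and $X_j^+=Y_j$ whenever $X_j/\tau$ is below a fixed threshold. These facts are all that the proof of Lemma 3 needs, once $\mu^*$ is chosen below that threshold. The variables in $M\cup Z$ are eventually never flipped, so Lemma 4 also holds.

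A flip can only increase $\varphi$, so (7) remains valid. Thus $v_B\to e/|B|$, and consequently $x^{k+1}-x^k\to0$. The argument of Theorem 1(b) shows that each pattern contributes at most one accumulation point. A bounded sequence with finitely many accumulation points and steps tending to zero converges. Call the limit $\bar x$.

Along a subsequence with a fixed pattern, the dual estimates converge to a nonnegative vector supported on $Z$, as in Theorem 2. So $\bar x$ is optimal for the relaxation that keeps only the near bounds of this pattern. Since $\bar x$ satisfies all the bounds, it is optimal. ●

The cutting objective cannot be dropped from this theorem.

**Theorem 6** Apply the algorithm of [7], with flipping, $\alpha=1/4$ and the true optimal value, to the problem of minimizing $\sum_jx_j$ over $[0,2]^{2l}$. For every sufficiently large $l$, the algorithm has an orbit of period two in the interior of the cube.

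**Proof** Let $l$ variables equal $p$ and the other $l$ equal $2-q$, where $p,q\in[0.8,\,0.92]$. After flipping, the scaled cost vector has $l$ entries $p$, $l$ entries $-q$, and the homogenizing entry $2l$. The projection subtracts the mean of these entries, which is bounded.

As $l\to\infty$, we therefore have $\hat c_0\to1$ and $\hat c_j\to0$ for $j\ge1$, uniformly in $p$ and $q$. So the step multiplies $p$ and $q$ by continuous factors $\lambda_1(p,q)$ and $\lambda_2(p,q)$ that tend uniformly to $4/3$. For large $l$, the map

$$(p,q)\mapsto\big((2-q)/\lambda_1,\ (2-p)/\lambda_2\big)$$

takes $[0.8,\,0.92]^2$ into itself. By Brouwer's theorem it has a fixed point. There $\lambda_1p=2-q$ and $2-\lambda_2q=p$, so each step exchanges the values of the two groups of variables. ●

## Section 7: Conclusions

Substituting the current objective value for the optimal one changes which solution the projective method finds. Under either standard rule with parameter at most 2/3, it almost always selects a vertex in the primal, and it always selects the analytic center in the dual. The same repulsion from centers underlies the convergence proof for flipping.

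The experiments in [7] refer to ratio-test fractions of .85 to .95. For such steps, Theorem 1 gives convergence to the center of a face, and Theorem 2 gives optimality when that point is nondegenerate. I have not proved that the face is almost always a vertex in this range, since the proof of Theorem 3 relies on Lemma 4. Optimality without nondegeneracy may also fail for long steps, as it does for affine scaling [8]. Whether Theorem 3 extends to flipping is open as well. All the results here are asymptotic and assume exact arithmetic.
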